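# Consistency of the Maximum Causal Set Effect Estimator by Averaging One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Causal Set Effect (MCSE) is the largest causal contrast between two admissible sets of treatments. Markovich [2021] estimates it by a weighted average of estimated contrasts and proves that this estimator is consistent. This note obtains the consistency theorem by averaging a single deterministic inequality. The argument treats convergence in probability and almost sure convergence together, allows ties, and gives a condition on the weights that is necessary as well as sufficient. Averaging also gives short proofs of the estimator's finite sample properties and of its asymptotic normality given the weights. Two examples show that normality can fail without this conditioning.

## 1 Introduction

The largest of many estimated causal effects tends to overstate the largest true effect. Sample splitting avoids this problem: one part of the data assigns weights to the candidate contrasts, and the other part estimates them. Theorem 2 of Markovich [2021] states that the resulting estimator of the MCSE is consistent whenever both of its components are.

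The original proof passes to the limit in a sum of products of random variables, first in the weights and then in the estimates. We instead bound the error of each estimate and average the bounds. The result is linear in the two sources of error and has constant coefficients, so no limit theorem for products is needed. The original proof is already short, and the saving in length is modest. The gain is that one finite sample inequality yields both modes of convergence, the case of ties, and a converse.

The saving is larger for asymptotic normality, where one comparison with the classical Lindeberg condition replaces a limit theorem for dependent arrays and two covariance calculations. We prove that result only with conditional centering and scaling, because the unconditional version is false in general.

### 1.1 Related Work

The closest work is Markovich [2021], whose normality argument uses Neumann [2013]. We know of no other proof of the consistency theorem for this estimator. Our results are numbered to match that paper. We take its hypotheses from the proofs in its Appendix C and have not compared them with the wording of its main text.

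Van Hasselt [2013] studies split sample estimators of a maximum mean, and the proof of Proposition 1 is his argument, also used by Markovich. D'Eramo et al. [2016] weight sample means by their estimated probability of being largest. Viakhirev et al. [2026] bound the bias of split sample estimators through the expected gap between the best and the selected alternative. Separating this gap from the estimation error, as we do, is a standard device.

Conditioning on the training sample is also standard [Chernozhukov et al., 2018]. Fava [2025] discusses the resulting normal approximations around data dependent targets. Luedtke and van der Laan [2016] treat the difficulties caused by a non-unique optimum.

## 2 Setup and Notation

Let $\mathcal T_q$ be the family of admissible treatment sets, and let $\mathcal A=\mathcal T_q\times\mathcal T_q$. This set is finite, as in Markovich [2021, Appendix C.3], where its elements are numbered $1,\dots,J$. For $a=(\mathcal T',\mathcal T'')$, write $\tau_a=\tau(\mathcal T',\mathcal T'')$ for the causal contrast. The estimand and its estimator are

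$$
M=\mathrm{MCSE}_q=\max_{a\in\mathcal A}\tau_a,
\qquad
\widehat M=\widehat{\mathrm{MCSE}}_q=\sum_{a\in\mathcal A}w_a\hat\tau_a .
$$

Here $\hat\tau_a$ is computed from a subsample $\mathcal S^{\rm Est}$. The weight $w_a$ is computed from a second subsample $\mathcal S^{\rm Prob}$ and is the estimated probability that $a$ is the maximizing pair $a^*=(\mathcal T_q^{\rm Max},\mathcal T_q^{\rm Min})$. Thus $w$ is a probability vector. Both $w$ and $\hat\tau$ depend on the sample size $n$.

Let $\mathcal B=\{a:\tau_a<M\}$ be the set of suboptimal pairs. Fix constants $0<\gamma\le\Delta$ such that $\gamma\le M-\tau_a\le\Delta$ for all $a\in\mathcal B$. They exist because $\mathcal B$ is finite. The two sources of error are

$$
e_n=\max_{a\in\mathcal A}|\hat\tau_a-\tau_a|,
\qquad
\rho_n=\sum_{a\in\mathcal B}w_a .
$$

## 3 Estimation

Proofs of the four results in this section are in Appendix C.

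### 3.1 Point Estimation Properties

**Assumption 1.** The vectors $w$ and $\hat\tau$ are independent.

**Proposition 1.** *Under Assumption 1, if each $\hat\tau_a$ is integrable and $\mathbb E\hat\tau_a\le\tau_a$, then $\mathbb E\widehat M\le M$.*

The main result needs no independence assumption.

**Theorem 2.** *For every sample,*

$$
\gamma\rho_n-e_n\;\le\;M-\widehat M\;\le\;\Delta\rho_n+e_n. \tag{1}
$$

*Suppose that $\hat\tau_a\to\tau_a$ in probability for every $a$. Then $\widehat M\to M$ in probability if and only if $\rho_n\to0$ in probability. In particular, $\widehat M\to M$ in probability if $w_a\to\mathbb 1\{a=a^*\}$ in probability for every $a$. The same statements hold with almost sure convergence throughout.*

The "in particular" clause, in its two modes, is Markovich's Theorem 2. The general statement also allows the weights to keep moving among tied maximizers.

The next result compares averaging with selecting a single pair.

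**Proposition 3.** *Suppose that Assumption 1 holds and each $\hat\tau_a$ has a finite second moment. Let $d$ be a random probability vector with entries in $\{0,1\}$, independent of $\hat\tau$, with $\mathbb Ed=\mathbb Ew$. Then*

$$
\mathbb E(\widehat M-M)^2\le\mathbb E\Big(\sum_a d_a\hat\tau_a-M\Big)^2 .
$$

### 3.2 Interval Estimation

In this subsection we condition on the design $Z$, meaning the treatments and covariates, and regard the sequence of designs as fixed.

**Assumption 2.** The estimates have the form $\hat\tau_a=\sum_{i\in\mathcal S^{\rm Est}}f_{ia}(Z)Y_i$. The outcomes $Y_i$ in this sum are independent with finite variances, and $w$ is independent of the vector of these outcomes. Writing $v_{ia}=f_{ia}(Z)(Y_i-\mathbb EY_i)$, there are constants $r_n>0$ such that, for every $\epsilon>0$,

$$
L_n(\epsilon):=\frac1{r_n^2}\sum_a\sum_i\mathbb E\big(v_{ia}^2\,\mathbb 1\{|v_{ia}|>\epsilon r_n\}\big)\longrightarrow0 .
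$$

If every nonconstant $\hat\tau_a$ satisfies the usual Lindeberg condition, this holds with $r_n^2=\max_a\operatorname{Var}(\hat\tau_a)$, provided that maximum is positive. A Lindeberg condition stated without normalization is the case $r_n=1$.

For a fixed probability vector $u$, let $m(u)$ and $s(u)^2$ be the mean and variance of $\sum_a u_a\hat\tau_a$. Then $m(w)$ and $s(w)^2$ are the mean and variance of $\widehat M$ given $w$.

**Proposition 4.** *Suppose that Assumption 2 holds.*

*(i) The Lévy distance between the conditional law of $(\widehat M-m(w))/r_n$ given $w$ and $\mathcal N(0,s(w)^2/r_n^2)$ tends to zero, uniformly in $w$.*

*(ii) If also $\lim_{c\downarrow0}\limsup_n\mathbb P(s(w)<cr_n)=0$, then*

$$
\frac{\widehat M-m(w)}{s(w)}\xrightarrow{D}\mathcal N(0,1),
$$

*where the ratio is defined as zero when $s(w)=0$.*

The condition in (ii) keeps the variance of the weighted sum from vanishing on the scale $r_n^2$. Under it, one may replace $m(w)$ by $M$ whenever $(M-m(w))/s(w)\to0$ in probability. If we know only that $\mathbb E\hat\tau_a\le\tau_a$ for all $a$, then $m(w)\le M$, and (ii) gives the one-sided guarantee

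$$
\liminf_n\mathbb P\big(M\ge\widehat M-z\,s(w)\big)\ge\Phi(z),
$$

where $\Phi$ is the standard normal distribution function. Appendix B shows that $m(w)$ and $s(w)$ cannot in general be replaced by deterministic sequences.

## 4 Conclusion

When the individual contrasts are estimated consistently, the MCSE estimator is consistent exactly when the weight on suboptimal pairs vanishes. This follows from the fact that an average inherits the bounds satisfied by its terms. The same fact transfers the Lindeberg condition from the individual estimates to their weighted average.

## References

P. Billingsley. *Probability and Measure*, 3rd edition. Wiley, 1995.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1), 2018.

C. D'Eramo, A. Nuara, and M. Restelli. Estimating the maximum expected value through Gaussian approximation. *ICML*, PMLR 48:1032–1040, 2016.

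B. Fava. Training and testing with multiple splits: A central limit theorem for split-sample estimators. arXiv:2511.04957, 2025.

A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44(2), 2016.

Z. Markovich. Answering complex causal queries with the maximum causal set effect. *NeurIPS*, 2021, with supplementary material.

M. H. Neumann. A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. *ESAIM: Probability and Statistics*, 17, 2013.

H. van Hasselt. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175, 2013.

I. Viakhirev, K. Borodin, and G. Mkrtchian. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948, 2026.

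## A Consistency With Cross Fitting

Let $\widehat M^{\rm CF}$ be the mean of the estimators from a fixed number $K$ of folds. Applying (1) in each fold gives

$$
|\widehat M^{\rm CF}-M|\le\frac1K\sum_{k=1}^K\big(e_n^{(k)}+\Delta\rho_n^{(k)}\big).
$$

Consistency therefore carries over in either mode, whatever the dependence between folds. We make no claim about the limiting distribution of $\widehat M^{\rm CF}$.

## B Additional Details on the Hypotheses

### B.1 Infinitely Many Pairs

For countably infinite $\mathcal A$ with bounded contrasts, the proof of (1) still gives $|\widehat M-M|\le e_n+\Delta\rho_n$, with $e_n$ now a supremum. Uniform consistency of the estimates therefore suffices.

Pointwise consistency does not. Take distinct pairs $a_n\ne a^*$ and set

$$
w_{a^*}=1-1/n,\qquad w_{a_n}=1/n,\qquad \hat\tau_a=\tau_a-n\,\mathbb 1\{a=a_n\}.
$$

Each weight and each estimate has the correct limit, but $\widehat M\to M-1$. So finiteness cannot simply be dropped from the original theorem.

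### B.2 Failure of Unconditional Normality

Take two equally likely treatments $t\in\{0,1\}$, with $q=1/2$ and independent outcomes $Y_i\sim\mathcal N(\theta t_i,1)$. Estimate contrasts by differences of sample means. Let the arm sizes in $\mathcal S^{\rm Est}$ be $k_0,k_1\to\infty$, and put $r_n^2=1/k_0+1/k_1$. The pairs $a_+=(\{1\},\{0\})$ and $a_-=(\{0\},\{1\})$ have estimates $\pm(\theta+r_nG)$, where $G$ is standard normal.

A unit in arm $t$ has $|f_{ia}|\le1/k_t$. For each pair, that arm thus contributes at most $\mathbb E(G^2\mathbb 1\{|G|>\epsilon\sqrt{k_t}\})$ to $L_n(\epsilon)$. This tends to zero, so Assumption 2 holds for any weights computed from $\mathcal S^{\rm Prob}$.

**A random center.** Let $\theta=1$, so that $a_+$ is the unique maximizer. Let $\xi\in\{0,1\}$ be a fair coin determined by the outcomes in $\mathcal S^{\rm Prob}$. For large $n$, put weight $\xi\sqrt{r_n}$ on $a_-$ and the rest on $a_+$. The estimates are unbiased, and both the estimates and the weights are consistent. However,

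$$
\frac{\widehat M-1}{\sqrt{r_n}}=-2\xi+(1-2\xi\sqrt{r_n})\sqrt{r_n}\,G ,
$$

and the last term tends to zero in $L^2$. Hence $(\widehat M-\mathbb E\widehat M)/\sqrt{\operatorname{Var}\widehat M}$ converges in law to the uniform distribution on $\{-1,1\}$.

**A random scale.** Let $\theta=0$, and use the Monte Carlo weights of Markovich [2021, Appendix B.1] with a fixed number $B\ge2$ of draws. Each draw selects $a_+$ with probability $\Phi(T_n)$ and otherwise selects $a_-$, where $T_n$ is the $t$-statistic for the treatment coefficient in $\mathcal S^{\rm Prob}$. As that sample grows, $\Phi(T_n)$ converges in law to the uniform distribution on $[0,1]$. Therefore

$$
\mathbb P(w_{a_+}=j/B)\to\int_0^1\binom Bj x^j(1-x)^{B-j}\,dx=\frac1{B+1},\qquad j=0,\dots,B.
$$

It follows that $\widehat M/r_n=(2w_{a_+}-1)G$ converges, in law and in its moments, to $VG$. Here $V$ is uniform on $\{2j/B-1:0\le j\le B\}$ and independent of $G$. Since $V^2$ is not constant,

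$$
\mathbb E(VG)^4=3\,\mathbb EV^4>3\big(\mathbb EV^2\big)^2=3\big(\mathbb E(VG)^2\big)^2,
$$

so this limit is not normal.

## C Proofs

### C.1 Proof for Proposition 1

*Proof.* By independence, $\mathbb E\widehat M=\sum_a\mathbb Ew_a\,\mathbb E\hat\tau_a\le M\sum_a\mathbb Ew_a=M$. $\square$

### C.2 Proof of Theorem 2

*Proof.* By the definitions of $\gamma$, $\Delta$ and $e_n$, every pair $a$ satisfies

$$
\gamma\,\mathbb 1\{a\in\mathcal B\}-e_n\;\le\;M-\hat\tau_a\;\le\;\Delta\,\mathbb 1\{a\in\mathcal B\}+e_n .
$$

Averaging with the weights $w_a$ gives (1). In either mode of convergence, $e_n\to0$ because $\mathcal A$ is finite. So (1) shows that $M-\widehat M\to0$ exactly when $\rho_n\to0$. Finally, $\rho_n\le1-w_{a^*}$ gives the "in particular" clause. $\square$

*Remark.* That clause remains true for real weights that do not form a probability vector. Put $h_n=\sum_a|w_a-\mathbb 1\{a=a^*\}|$. Adding and subtracting $\sum_aw_a\tau_a$ gives $|\widehat M-M|\le2e_n+h_n\max_a|\tau_a|$ whenever $h_n\le1$. Both $e_n$ and $h_n$ tend to zero in the assumed mode.

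### C.3 Proof for Proposition 3

*Proof.* By convexity,

$$
\Big(\sum_aw_a\hat\tau_a-M\Big)^2\le\sum_aw_a(\hat\tau_a-M)^2 .
$$

With $d$ in place of $w$ this is an equality, since exactly one entry of $d$ is nonzero. By independence and $\mathbb Ed=\mathbb Ew$, the right side has the same expectation for $d$ as for $w$. $\square$

### C.4 Proof for Proposition 4

We use Lindeberg's theorem [Billingsley, 1995, Theorem 27.2]. For each $n$, let $X_{ni}$ be finitely many independent centered variables with total variance $s_n^2\in(0,\infty)$. If $s_n^{-2}\sum_i\mathbb E(X_{ni}^2\mathbb 1\{|X_{ni}|>\epsilon s_n\})\to0$ for every $\epsilon>0$, then $\sum_iX_{ni}/s_n\xrightarrow{D}\mathcal N(0,1)$. The distribution functions then converge uniformly, because $\Phi$ is continuous.

*Proof.* Given $w=u$, the variable $\widehat M-m(w)$ has the law of $S(u)=\sum_iX_i$, where the $X_i=\sum_au_av_{ia}$ are independent and centered. Each $X_i$ is an average, so $|X_i|\le\max_a|v_{ia}|$. Hence, for every $t>0$,

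$$
X_i^2\,\mathbb 1\{|X_i|>t\}\le\sum_av_{ia}^2\,\mathbb 1\{|v_{ia}|>t\}.
$$

Fix $c>0$. For every $u$ with $s(u)\ge cr_n$, this gives

$$
\frac1{s(u)^2}\sum_i\mathbb E\big(X_i^2\,\mathbb 1\{|X_i|>\epsilon s(u)\}\big)\le\frac{L_n(c\epsilon)}{c^2}\longrightarrow0 .
$$

Lindeberg's theorem therefore applies along any subsequence and any choice of such vectors $u=u_n$. Consequently,

$$
\delta_n(c):=\sup_{u:\,s(u)\ge cr_n}\ \sup_x\big|\mathbb P(S(u)\le x\,s(u))-\Phi(x)\big|\longrightarrow0,
$$

where an empty supremum is zero.

For (i), if $s(u)\ge cr_n$, the Lévy distance is at most $\delta_n(c)$. If $s(u)<cr_n$, Chebyshev's inequality shows that both laws put mass at most $c^{2/3}$ outside $[-c^{2/3},c^{2/3}]$. Each is then within Lévy distance $c^{2/3}$ of the point mass at zero. The distance between them is thus at most $\delta_n(c)+2c^{2/3}$ for every $u$.

For (ii), averaging over $w$ shows that the distribution function of the ratio differs from $\Phi$ by at most $\delta_n(c)+\mathbb P(s(w)<cr_n)$.

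In both cases, let $n\to\infty$ and then $c\downarrow0$. $\square$
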